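# A Redundancy Criterion for Random Sequences of Equal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha$ and $\beta$ be computable, positive probability measures on a finite alphabet. Lutz's divergence formula gives every $\alpha$-random sequence the dimension $\mathcal H(\alpha)/(\mathcal H(\alpha)+\mathcal D(\alpha\|\beta))$ with respect to $\beta$. This paper asks how closely the random sequences of two such pairs can be matched when the formula gives them the same value. Closeness is measured by the redundancy of Turing reductions in both directions, with lengths counted in the letter costs of the two measures $\beta$. The value of the formula is the first derivative at $0$ of an analytic function attached to the pair. Let $m$ be the first order at which the two functions differ. When $m=3$ and $g$ is computable and nondecreasing, we prove that random sequences of the two pairs can compute each other with redundancy $O(g)$ if and only if
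$$\sum_n g(n)^{-6}<\infty .$$
For every finite $m$, we prove that the critical exponent of the redundancy is $1/(2+(m-2)2^{m-1})$.

## 1 Introduction

A positive probability measure $\beta$ on a finite alphabet $\Sigma$ gives each string $w$ the cost $\mathcal I_\beta(w)=\sum_{i<|w|}\log(1/\beta(w[i]))$. Lutz and Mayordomo [15] defined the constructive dimensions of a sequence $S\in\Sigma^\infty$ with respect to these costs. For computable $\beta$ they showed that
$$\dim^\beta(S)=\liminf_{w\to S}\frac{\mathrm K(w)}{\mathcal I_\beta(w)},\qquad \mathrm{Dim}^\beta(S)=\limsup_{w\to S}\frac{\mathrm K(w)}{\mathcal I_\beta(w)},\tag{1.1}$$
where $\mathrm K$ is Kolmogorov complexity. Call $(\alpha,\beta)$ a *pair* if $\alpha$ and $\beta$ are computable, positive probability measures on the same alphabet. Lutz [14] proved that, for every pair, each Martin-Löf $\alpha$-random sequence $R$ satisfies the divergence formula
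$$\dim^\beta(R)=\mathrm{Dim}^\beta(R)=\frac{\mathcal H(\alpha)}{\mathcal H(\alpha)+\mathcal D(\alpha\|\beta)}.\tag{1.2}$$
Here $\mathcal H$ is Shannon entropy and $\mathcal D$ is Kullback-Leibler divergence.

Many pairs share one value of (1.2), and their random sequences then carry the same information per unit of cost. Are these sequences recodings of one another? If so, how nearly can the recoding preserve cost?

To make this precise, fix pairs $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$ on alphabets $\Sigma_0$ and $\Sigma_1$. A *bound* is a computable, nondecreasing function $g:\mathbb N\to\mathbb Z^+$, with real arguments rounded up. Sequences $S_0\in\Sigma_0^\infty$ and $S_1\in\Sigma_1^\infty$ are *$g$-equivalent* if, for both $i=0$ and $i=1$, some oracle machine computes each prefix $w$ of $S_i$ while reading only a prefix $w'$ of $S_{1-i}$ with
$$\mathcal I_{\beta_{1-i}}(w')\le \mathcal I_{\beta_i}(w)+O\big(g(\mathcal I_{\beta_i}(w))\big).\tag{1.3}$$
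The last term is the *redundancy*. Arithmetic coding shows that random sequences of the two pairs can be equivalent with sublinear redundancy exactly when the two values of (1.2) agree. Our subject is how small the redundancy can then be.

The answer depends on the analytic functions $\Lambda_0$ and $\Lambda_1$ defined by
$$\sum_{a\in\Sigma_i}\alpha_i(a)^{1-\theta}\beta_i(a)^{\Lambda_i(\theta)}=1 .\tag{1.4}$$
These are familiar from multifractal analysis [4], and $\Lambda_i'(0)$ is the right-hand side of (1.2). The *order of contact* $m$ of the two pairs is the least order at which the derivatives of $\Lambda_0$ and $\Lambda_1$ at $0$ differ. If there is no such order, then $m=\infty$. Put
$$p_m=2+(m-2)2^{m-1},\qquad p_\infty=\infty,$$
so that $p_1,p_2,p_3,\ldots$ is the sequence $1,2,6,18,50,\ldots$.

The first main theorem is an exact criterion for $m=3$, where the dimensions and the second derivatives agree but the third derivatives do not. If the bound $g$ satisfies
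$$\sum_{n}g(n)^{-6}<\infty,\tag{1.5}$$
then every $\alpha_0$-random sequence is $g$-equivalent to an $\alpha_1$-random sequence. If (1.5) fails, then none is. Thus redundancy $(n\log^2 n)^{1/6}$ is always attainable in this case, and redundancy $(n\log n)^{1/6}$ never is.

The second main theorem covers every order of contact. For each $\alpha_0$-random sequence $R$,
$$\inf\{\gamma>0 : R\text{ is }n^\gamma\text{-equivalent to an }\alpha_1\text{-random sequence}\}=\frac1{p_m}.\tag{1.6}$$
More precisely, for $4\le m<\infty$, convergence of $\sum g(n)^{-p_m}$ is necessary, and convergence of $\sum g(n)^{-p}$ for some $p<p_m$ is sufficient. We do not close the gap between these two conditions. The results for $3\le m<\infty$ also have a geometric form that does not involve computability (Corollary 6.3).

Redundancy has been studied mainly for the one-way coding of arbitrary sequences into random ones. Doty [5] related the first-order rate of such codings to constructive dimension. Barmpalias and Lewis-Pye [1], using a lower bound obtained with Teutsch [2], found the exact criterion $\sum 2^{-g(n)}<\infty$.

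The variance of information, which corresponds to $\Lambda''(0)$, is a known obstruction at the square-root scale. It appears in the work of Kumagai and Hayashi [13] on converting distributions, and in the work of Harvey and Peres [10] and Gabor [8] on finitary codes. Harvey and Peres also ask whether higher moments are invariants of finitary codes with sufficiently short coding lengths. Our codes need not commute with the shift, and we do not address that question. In geometry, Xi [16] showed that dimension classifies strongly separated self-conformal sets up to quasi-Lipschitz equivalence, whereas it does not classify them up to Lipschitz equivalence [7]. The exponents for $m\le2$ are what these works suggest. The contribution here is the range $m\ge3$.

Informally, the two reductions maintain a buffer holding the information that one sequence has revealed and the other has not. A mismatch at order $m$ makes the $m$th cumulant of this buffer drift. Cancelling that drift makes the $(m-1)$st cumulant fluctuate. Confining a fluctuation takes a drift of the order of its square, which makes the next lower cumulant fluctuate in turn. The last drift in this cascade is an actual bias in the sequences. As in Kakutani's theorem [11], randomness tolerates only square-summable biases.

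Section 2 fixes notation, and section 3 treats arithmetic coding. Sections 4 and 5 prove the necessary and the sufficient conditions, and section 6 derives the main theorems. One analytic lemma is proved in the appendix.

## 2 Preliminaries

### 2.1 Information and cost

Alphabets have at least two letters. Logarithms are natural, and $\mathrm K$ is measured in the same unit. Subscripts on $\Sigma,\alpha,\beta,\Lambda$ and $\Gamma$ are read modulo 2, and they are omitted when the alphabet is clear. Measures on letters are extended to strings and sequences as product measures. For a string $w$ over the alphabet of a pair, write
$$I(w)=\mathcal I_\alpha(w),\qquad c(w)=\mathcal I_\beta(w),\qquad X(w)=I(w)-s\,c(w),$$
where $s$ is the value of (1.2). Let $\bar c=\sum_a\alpha(a)c(a)$, let $\Gamma(\theta)=\Lambda(\theta)-s\theta$, and let
$$W_w(\theta)=\theta I(w)-\Lambda(\theta)c(w)=\theta X(w)-\Gamma(\theta)c(w).$$
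Then $W_{ww'}=W_w+W_{w'}$, and (1.4) says that $\sum_a\alpha(a)e^{W_a(\theta)}=1$. Induction gives Wald's identity
$$\sum_{w\in\mathcal A}\alpha(w)e^{W_w(\theta)}=1\tag{2.1}$$
for every finite complete prefix code $\mathcal A$. Differentiation at $0$ gives
$$\Lambda'(0)=s,\qquad \sum_a\alpha(a)X(a)=0,\qquad v:=\Lambda''(0)=\frac1{\bar c}\sum_a\alpha(a)X(a)^2 .$$
If $v=0$, then $X=0$, so $\alpha=\beta$ and $\Lambda(\theta)=\theta$.

### 2.2 Randomness

Randomness means Martin-Löf randomness; see [6]. We use *Solovay's test*: an $\alpha$-random sequence lies in only finitely many members of a uniformly c.e. sequence of open sets whose $\alpha$-measures have a finite sum. We also use the following result.

**Theorem 2.1** ([12, 3]). *If $\alpha$ is a computable, positive probability measure on $\Sigma$ and $E\subseteq\Sigma^\infty$ is a $\Pi^0_1$ class with $\alpha(E)>0$, then every $\alpha$-random sequence has a tail in $E$.*

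### 2.3 Orders of contact

Suppose that $\alpha_0$ and $\alpha_1$ are both uniform on $k$ letters. Then each $\Lambda$ is the inverse of the function $y\mapsto1-\log_k\sum_ae^{-yc(a)}$. Hence $m$ is the least $j$ for which the two power sums $\sum_ac(a)^j$ differ.

For example, take $k=14$. Let $\beta_0$ take the values $2^{-2},2^{-3},2^{-4},2^{-5},2^{-6}$ with multiplicities $1,1,9,1,2$. Let $\beta_1$ take the values $2^{-3},2^{-5}$ with multiplicities $6,8$. In bits, the first three power sums are $58,254,1168$ and $58,254,1162$, so $m=3$.

Every finite order $m$ occurs. Take $k=m+1$, and let $\beta_0$ have distinct values. By Rolle's theorem, a nontrivial combination of $1,x,\ldots,x^{m-1},e^{-x}$ has at most $m$ zeros. So the map sending a cost vector to its first $m$ power sums and $\sum_ae^{-c(a)}$ is locally invertible there, with a computable inverse. Changing only the $m$th power sum, by a small rational amount, produces $\beta_1$.

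## 3 Equivalence and dimension

This section records what follows from arithmetic coding, also known as the interval algorithm [17, 9].

**Proposition 3.1.** *Let $R_0$ be $\alpha_0$-random.*

1. *$R_0$ is equivalent to an $\alpha_1$-random sequence with redundancy $O(n)$. The redundancy can be made $O(\sqrt{n\ln n})$ if $m\ge2$, and $O(\ln n)$ if $\alpha_0=\beta_0$ and $\alpha_1=\beta_1$.*
2. *If $m=1$ and $g(n)=o(n)$, then $R_0$ is not $g$-equivalent to any $\alpha_1$-random sequence.*

*Proof.* Assign to each $w\in\Sigma_i^*$ the usual subinterval of $[0,1]$ of length $\alpha_i(w)$. The real $x$ represented by $R_0$ is Lebesgue random, and it is also represented by an $\alpha_1$-random sequence $R_1$ [17].

By Solovay's test and Hoeffding's inequality, all long prefixes $w$ of $R_i$ have two properties. The distance from $x$ to the ends of the interval of $w$ exceeds $\alpha_i(w)/|w|^2$, and $X(w)=O(\sqrt{|w|\ln|w|})$. Consider a machine that reads successive prefixes $w'$ of $R_{1-i}$ and tests containment of intervals with precision $\alpha_{1-i}(w')$. It finds $w$ with $I(w')\le I(w)+O(\ln|w|)$. Since $I=sc+X$, part 1 follows.

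If (1.3) holds with $g(n)=o(n)$, then $\mathrm K(w)\le\mathrm K(w')+O(\ln|w|)$ and $c(w')\le(1+o(1))c(w)$. By (1.1) and (1.2), each of the two dimensions is then at most the other. This proves part 2. ∎

## 4 A necessary condition for equivalence

In this section $2\le m<\infty$, so the two pairs share the value $s$. Implied constants may depend on the pairs.

Fix a computable rational function on strings that is within $1$ of $c$. For a positive integer $r$, let $\mathcal A_i(r)$ be the set of minimal strings over $\Sigma_i$ on which this function is at least $r$. These sets are finite complete prefix codes, they refine one another as $r$ grows, and their members have cost $r+O(1)$.

The following lemma says that two interleaved processes must diverge from their nominal laws at a definite rate.

**Lemma 4.1** (divergence lemma). *For each $C_1$ there are $C_0,c_0>0$ such that the following holds for all integers $r\ge0$, all large integers $L$, and all even $N\ge C_0L^{p_m/2}$. Let $a_t\in\mathcal A_{t\bmod 2}(r+tL)$, for $1\le t\le N+3$, be random strings such that*

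1. *$a_t$ is a function of $a_{t+1}$;*
2. *$a_{t+2}=a_tb_{t+2}$, where $|X(b_{t+2})|\le\sqrt L\ln L$;*
3. *$|X(a_t)-X(a_{t-1})|\le C_1L$ for $2\le t\le N+2$.*

*Let $Q_t$ be the law of $b_{t+2}$ given $a_t$, and let $P_t$ be the corresponding law under $\alpha_t$. Then*
$$\sum_{t=1}^{N+1}\mathbf E\,\mathcal D(Q_t\|P_t)\ge c_0NL^{1-p_m}.$$

*Proof.* Write $\mathbf E_t$ for expectation given $a_t$. By condition 1, these are the conditional expectations of a filtration. Put
$$d_t^2=\sum_b\Big(\sqrt{Q_t(b)}-\sqrt{P_t(b)}\Big)^2\le\min\{2,\mathcal D(Q_t\|P_t)\},\qquad \rho_0^2=\frac1N\sum_t\mathbf Ed_t^2 .$$
It suffices to prove that $\rho_0^2\ge c_0L^{1-p_m}$, and we may assume that $\rho_0^2\le1/L$.

*Moments.* Let $x_b=X(b)/\sqrt L$. By Azuma's inequality, each moment of $x_b$ under $P_t$ is $O(1)$. Suppose that $|f(b)|=O((1+|x_b|)^k)$. Condition 2 and the inequality $Q\le2P+2(\sqrt Q-\sqrt P)^2$ give
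$$\sum_bQ_t(b)f(b)^2=O(1+d_t^2\ln^{2k}L).\tag{4.1}$$
The Cauchy-Schwarz inequality then gives
$$\sum_b(Q_t(b)-P_t(b))f(b)=O(d_t+d_t^2\ln^kL).\tag{4.2}$$

Let $\|\cdot\|_k$ be the $k$-norm taken over the probability space and a uniformly chosen $t\in\{2,4,\ldots,N\}$. Call a process *moderate* if its $k$-norm is $O(1)$ for each fixed finite $k$. Sums, products and conditional expectations of moderate processes are moderate. By (4.1), the processes $x_{b_{t+1}}$, $x_{b_{t+2}}$ and $x_{b_{t+3}}$ are moderate.

Put $D_t=d_t+d_t^2\ln^mL$. Since $d_t$ is bounded,
$$\|D_t+D_{t+1}\|_{3/2}=O(\rho_0+\rho_0^{4/3}\ln^mL)=O(\rho_0).$$

*The buffer.* Substitute $\theta=z/\sqrt L$, and compute with formal series modulo $z^{m+1}$. A superscript $(j)$ denotes the coefficient of $z^j$. By (2.1) and (4.2), each coefficient of $\mathbf E_te^{W_{b_{t+2}}}-1$ is $O(D_t)$. For even $t$, define
$$\Phi_t=\mathbf E_te^{W_{b_{t+1}}},\qquad \Psi_t=\ln\Phi_t+W_{a_{t-1}}-W_{a_t},\qquad \Delta_t=\Psi_{t+2}-\Psi_t .$$
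Then
$$e^{W_{b_{t+2}}+\Delta_t}=e^{W_{b_{t+1}}}\,\Phi_{t+2}/\Phi_t.\tag{4.3}$$
The series $\Phi_t$ has constant term $1$. Hence the coefficients of $\Phi_t^{\pm1}$, $\ln\Phi_t$ and $\Delta_t$ are moderate, and $\Delta_t^{(0)}=0$.

Apply $\mathbf E_{t+1}$ and then $\mathbf E_t$ to (4.3), using $\mathbf E_{t+1}\Phi_{t+2}=1+O(D_{t+1})$. Subtracting $\mathbf E_te^{W_{b_{t+2}}}$ shows that each coefficient of
$$\mathbf E_t\big[e^{W_{b_{t+2}}}(e^{\Delta_t}-1)\big]$$
has absolute value at most $\mathbf E_t[\Theta_t(D_t+D_{t+1})]$, for some moderate $\Theta_t\ge0$. The $j$th coefficient of the bracketed series is $\Delta_t^{(j)}$ plus moderate multiples of $\Delta_t^{(1)},\ldots,\Delta_t^{(j-1)}$.

Put $\rho_j=\|\Delta_t^{(j)}\|_2$ for $j\ge1$. If $U_t$ is moderate and is a function of $a_t$, then Hölder's inequality gives
$$\frac1N\sum_{t\text{ even}}\mathbf E\big[U_t\Delta_t^{(j)}\big]=O(\rho_0+\cdots+\rho_{j-1}).\tag{4.4}$$

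*The cascade.* By condition 2, the coefficients of $\ln\Phi_t$ are always $O(\ln^mL)$. By condition 3, $\Psi_t^{(1)}=O(\sqrt L)$. For $2\le j\le m$,
$$\Psi_t^{(j)}=(\ln\Phi_t)^{(j)}+\lambda_j(r+tL)L^{-j/2}+O(1),$$
where $\lambda_j$ is the $j$th Taylor coefficient of $\Lambda_0-\Lambda_1$. In particular, $\Psi_t^{(j)}$ is moderate for $2\le j<m$.

Sum the identity $(\Delta_t^{(j)})^2=(\Psi_{t+2}^{(j)})^2-(\Psi_t^{(j)})^2-2\Psi_t^{(j)}\Delta_t^{(j)}$ over even $t$, and apply (4.4). With $y=L/N+\sqrt L\rho_0\le2$, we obtain
$$\rho_1^2=O(y),\qquad \rho_j^2=O(y+\rho_1+\cdots+\rho_{j-1})\quad(2\le j<m).$$
Hence $\rho_j=O(y^{2^{-j}})$ for $j<m$. Now apply (4.4) with $j=m$ and $U_t=1$. The sum telescopes, giving
$$|\lambda_m|L^{1-m/2}=O\big(y^{2^{1-m}}\big).$$
Since $\lambda_m\ne0$, it follows that $y=\Omega(L^{1-p_m/2})$. If $C_0$ is large, the term $L/N$ accounts for at most half of this lower bound. Therefore $\rho_0^2=\Omega(L^{1-p_m})$. ∎

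The reductions between two given sequences may be undefined on almost all other oracles, so they do not directly supply a joint law. We obtain one from a greedy matching.

**Theorem 4.2.** *Let $g$ be a bound. Assume either that $m=2$ and $g(n)=o(\sqrt n)$, or that $3\le m<\infty$ and $\sum_ng(n)^{-p_m}=\infty$. Then no $\alpha_0$-random sequence is $g$-equivalent to an $\alpha_1$-random sequence.*

*Proof.* Let $R_0$ and $R_1$ be $g$-equivalent, and fix the two machines. For a large integer $C_2$, put
$$L_k=C_2\max\{g(2^{k+1}),\lceil2^{k/(2p_m)}\rceil\},\qquad N_k=2\lfloor2^k/(8L_k)\rfloor .$$
Call $k$ *useful* if $N_k\ge C_0L_k^{p_m/2}$. Here $C_0\ge 3$ is an integer given by Lemma 4.1, for a constant $C_1$ that arises below and depends only on the pairs. We claim that
$$\sum_{k\text{ useful}}2^kL_k^{-p_m}=\infty.\tag{4.5}$$
If $m=2$, all large $k$ are useful and the terms tend to infinity. If $m\ge3$, the sum over all $k$ diverges by Cauchy condensation. When $k$ is not useful we have $2^k=O(L_k^{1+p_m/2})$, and these terms have a finite sum because $p_m>2$.

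Let $C$ be a large power of $2$. Compute $k_1$ so that the terms of (4.5) with $C\le k\le k_1$ have sum at least $C$. From now on, $k$ ranges over the useful integers in this interval.

Consider strings $w_i\in\mathcal A_i(2^{k_1+1})$ for $i=0,1$. For each $k$ and each $1\le t\le N_k+3$, let $a_t$ be the prefix of $w_{t\bmod2}$ in $\mathcal A_{t\bmod2}(2^k+tL_k)$. These levels lie in $[2^k,\frac32 2^k]$. Join $w_0$ and $w_1$ by an edge if, for all $k$ and all $t\le N_k+2$, the appropriate machine computes $a_t$ from the oracle $a_{t+1}$. The edges are c.e., uniformly in $C$. By the choice of $C_2$, the prefixes of $R_0$ and $R_1$ are joined.

*Claim.* For large $C$, no probability measure $\nu$ on the edges has marginals bounded by $C\alpha_0$ and $C\alpha_1$.

Suppose that $\nu$ does. Condition 1 of Lemma 4.1 holds for each $k$, because the codes are prefix-free. For given $k$ and $t$, the event $|X(b_t)|>\sqrt{L_k}\ln L_k$ has $\nu$-probability at most $Ce^{-\Omega(k^2)}$. The event $\nu(a_t)<e^{-L_k}\alpha_t(a_t)$ has $\nu$-probability at most $e^{-L_k}$. Since $k\ge C$, the union of all these events has probability less than $1/2$. Outside this union,
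$$e^{-L_k}\alpha_{t+1}(a_{t+1})\le\nu(a_{t+1})\le\nu(a_t)\le C\alpha_t(a_t),$$
so $I(a_t)\le I(a_{t+1})+2L_k$. Also $I(a_{t+1})\le I(a_{t-1})+O(L_k)$. Together these give condition 3, with $C_1$ depending only on the pairs.

Condition $\nu$ on the complement of the union. Each marginal now has divergence at most $\ln 2C$ from $\alpha_i$. The chain rule for divergence along the nested codes, together with Lemma 4.1, gives
$$2\ln2C\ge c_0\sum_kN_kL_k^{1-p_m}=\Omega(C).$$
This is false for large $C$, and the claim is proved.

Give each vertex $w_i$ a rational capacity between $\alpha_i(w_i)/2$ and $\alpha_i(w_i)$. As each edge is enumerated, give it the largest weight that the remaining capacities of its endpoints allow. Every edge then has a saturated endpoint. By the claim, the total weight is at most $1/C$. So the saturated vertices on side $i$ form a c.e. set of $\alpha_i$-measure at most $2/C$.

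As $C$ ranges over the large powers of $2$, one of $R_0$ and $R_1$ has a saturated prefix infinitely often. By Solovay's test, that sequence is not random. ∎

## 5 A sufficient condition for equivalence

We first construct a random process that extends two strings alternately, keeping their information contents close and their laws nearly correct. We then thin the process so that each string determines its predecessor.

### 5.1 Parameters

Until Theorem 5.6, $m\ge3$ denotes an integer such that $\Lambda_0$ and $\Lambda_1$ agree below order $m$, and we assume that their common second derivative $v$ is positive. Let $p=6$ if $m=3$, and let $p\in[p_m-1,p_m)$ be rational if $m\ge4$. Let $g$ be a bound with $\sum g(n)^{-p}<\infty$.

Define the computable function
$$\tilde g(r)=\min_{n\ge1}\,g(n)\max\{1,r/n\}^{2/p}.$$
Then $\tilde g(r)\le g(r)$ for $r\ge1$, the function $\tilde g$ is nondecreasing, and $\tilde g(r)r^{-2/p}$ is nonincreasing. Moreover $\int_1^\infty\tilde g^{-p}<\infty$, because $\tilde g(r)^{-p}\le\sum_kg(2^k)^{-p}\min\{1,2^{k+1}/r\}^2$.

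Put $L_1=1$ and $L_{t+1}=\tilde g(L_1+\cdots+L_t)$. The properties of $\tilde g$ give
$$L_t=\Omega(t^{1/p}),\quad L_t=O(t^{3/p}),\quad 1\le\frac{L_{t+1}}{L_t}\le1+O(L_t^{-2}),\quad\sum_tL_t^{1-p}<\infty.\tag{5.1}$$

Fix a rational $\epsilon\in(0,1/20]$ with $\epsilon(m2^m-24)\le p_m-p$. When $m=3$, both sides vanish. We will choose large integers $J$, $k$, $A$ and an even starting time $t_0$, in that order. Asymptotic notation refers to $t\to\infty$ and is uniform in $t_0\le t$ and in the history of the process.

At time $t$ we abbreviate
$$L=L_t,\qquad\sigma=\sqrt{vL},\qquad\delta=L^{-\epsilon},\qquad M=\sqrt{150\ln t},$$
and we regard functions of $\theta$ as functions of $z=\sigma\theta$. We write $F^{(j)}$ for the coefficient of $z^j$ in $F$, and $\langle F\rangle$ for the Taylor polynomial of $F$ of degree $J$.

### 5.2 Sampling a block

Fix one of the pairs and a length $\ell$ with $\ell\bar c=2L+O(\sqrt L\ln t)$. A block $b\in\Sigma^\ell$ is *typical* if each letter count is within $\sqrt L\ln t$ of its expectation under $\alpha$. A *type class* consists of all blocks with given letter counts. A typical type class has $e^{2sL+o(L)}$ members. Put $x_b=X(b)/\sigma$. For typical $b$,
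$$x_b=O(\ln t),\qquad\langle W_b\rangle=x_bz-(1+o(1))z^2+\sum_{j=3}^JO(\delta^j)z^j.\tag{5.2}$$
Call a real polynomial $F$ *admissible* if, with fixed implied constants,
$$F=uz-\frac\tau2z^2+\sum_{j=3}^JO(\delta^j)z^j,\qquad|u|\le M+1,\quad\frac23\le\tau\le\frac43 .$$
Let $\mathcal B$ be the set of typical blocks with $|x_b|\le M$.

**Lemma 5.1** (sampling lemma). *If $J$ is large enough, then for all large $t$ we have $\alpha(\mathcal B)=1-O(t^{-10})$, and one can compute from each admissible $F$ a probability measure $\pi_F$ on typical blocks, constant on type classes, with the following properties.*

1. *$\pi_F(b)=\alpha(b)e^{O(\ln^2t)}$.*
2. *$\sum_b\pi_F(b)e^{\langle W_b\rangle-F}=1+O(t^{-60})$ for complex $|z|\le2M$.*
3. *Let $F$ be a random polynomial with finitely many values that is admissible on an event $U$, and let $\kappa$ be real with $|\kappa|\le1/M$. Suppose that*
$$\big|\mathbf E[1_Ue^F]-e^{\kappa z}\big|\le t^{-49}e^{2(\operatorname{Im}z)^2/3}\quad\text{for }|\operatorname{Re}z|\le1,\ |\operatorname{Im}z|\le M+1 .$$
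*Then, for all $b\in\mathcal B$,*
$$\mathbf E[1_U\pi_F(b)]=\alpha(b)\big(1+O(|\kappa|(1+|x_b|)+t^{-10})\big).$$

The proof inverts an Edgeworth expansion and is given in the appendix.

### 5.3 The process

Put $r_t=L_{t_0}+\cdots+L_t$, with $r_{t_0-1}=0$. The process produces strings $a_t$ over $\Sigma_t$ and polynomials $F_t$ in $\theta$. Let $a_{t_0-1}$ be empty. Let $a_{t_0}$ be a fixed string with $c(a_{t_0})=L_{t_0}+O(1)$ and $X(a_{t_0})=O(1)$, and let $F_{t_0}=\langle W_{a_{t_0}}\rangle$.

The quantity to be confined is
$$Y_t=(-1)^t\big(F_t-\langle W_{a_t}-W_{a_{t-1}}\rangle\big)+r_t\langle\Lambda_1-\Lambda_0\rangle .$$
Equivalently,
$$F_t=(-1)^tY_t+\theta\big(X(a_t)-X(a_{t-1})\big)+(r_t-c(a_t))\langle\Gamma_t\rangle-(r_t-c(a_{t-1}))\langle\Gamma_{t-1}\rangle.\tag{5.3}$$
For $1\le j\le J$, define barriers, positions and distances by
$$B_1=\frac{sL}{2\sigma},\quad B_2=\frac1{10},\quad B_j=\delta^j\ \ (j\ge3),\qquad Z_j=\frac{Y_t^{(j)}}{B_j},\qquad d_j=1-Z_j^2 .$$
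The process is *live* at time $t$ if $F_t$ is defined and every $d_j\ge\delta$. It stops as soon as it is not live. At time $t_0$, every $Z_j$ is $o(1)$.

At a live time we define control amplitudes $\eta_j$. Put $\bar\eta_j=AL^{1-m/2}\delta^{-m}$ for $m\le j\le J$, and $\bar\eta_j=\bar\eta_{j+1}^2$ for $3\le j<m$. Then put $\eta_{J+1}=0$ and
$$\eta_j=\delta^j\bar\eta_j\quad(3\le j\le J),\qquad\eta_j=\frac{A\eta_{j+1}^2}{B_jd_j}\quad(j=2,1).$$
Write $\bar\eta_2=\eta_2/\delta^2$ and $q_j=\eta_j/B_j$. Substitution, together with (5.1), gives for large $t$
$$\bar\eta_2\le\cdots\le\bar\eta_J\le\delta^2,\qquad q_j\le\delta^2,\qquad\Big(\frac{\eta_{j+1}}{B_j}\Big)^2\le\frac{q_jd_j}A,\qquad\eta_{j+1}\le t^2\eta_j.\tag{5.4}$$
Since $\eta_3^8/L$ is a constant multiple of $L^{1-p_m}\delta^{24-m2^m}$, we also have
$$\eta_1^2=O\big(L^{1-p}d_1^{-2}d_2^{-4}\big).\tag{5.5}$$
Let $\omega_j=(-1)^{t+1}\eta_j\operatorname{sgn}Z_j$ and $\omega_{J+1}=0$. Either sign may be used when $|Z_j|<1/2$. Let $h=\sum_{j=2}^J\omega_jz^{j-1}$.

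A step from a live time $t$ has three parts.

1. Choose $\ell$ from $t$ and $a_{t-1}$ alone, so that $c(a_{t-1})+\ell\bar c=r_{t+1}+O(1)$. Draw $b_{t+1}\in\Sigma_{t+1}^\ell$ from $\pi_{F_t}$, and put $a_{t+1}=a_{t-1}b_{t+1}$.
2. Put $G=\langle W_{b_{t+1}}\rangle-F_t$ and $\xi_t=G^{(1)}$. Let $U_t$ be the event $|\xi_t|\le M$. If $U_t$ fails, stop.
3. Put $F_{t+1}=\langle G+\ln(1+h\,\partial_zG)\rangle-\omega_1z$.

We check by induction that $F_t$ is admissible at live times. Blocks are typical, so $c(a_t)=r_t+O(\sqrt L\ln t)$. By (5.3), $F_t$ has the required form with $|\tau-1|\le1/5+o(1)$. The bound on its linear coefficient follows from $F_{t+1}^{(1)}=\xi_t+o(1)$. From (5.2) and (5.3) we also obtain
$$G=\xi_tz-\frac{\tau'}2z^2+\sum_{j=3}^JO(\delta^j)z^j\quad\text{with}\quad\frac23\le\tau'\le\frac43,\tag{5.6}$$
and
$$|X(a_t)-X(a_{t-1})|\le sL/2+o(L).\tag{5.7}$$

Every real in the construction is computable. Comparisons are made on rational approximations with error below $1/t$, and the integer parts used later may be too small by $1$. These tolerances affect none of the estimates, so the construction is computable. Apart from the strings themselves, everything depends on the blocks only through their type classes. We write $\mathbf E_t$ and $\Pr_t$ for conditioning on the history at time $t$.

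**Lemma 5.2.** *At a live time $t$ the following hold.*

1. *$\Pr_t(|\xi_t|>y)\le4e^{-y^2/3}$ for $0\le y\le M$. Moreover, $\mathbf E_t\xi_t^2$ is bounded by an absolute constant, and $\mathbf E_t[1_{U_t}\xi_t]=O(t^{-49})$.*
2. *For $|\operatorname{Re}z|\le1$ and $|\operatorname{Im}z|\le M+1$,*
$$\big|\mathbf E_t[1_{U_t}e^{F_{t+1}}]-e^{-\omega_1z}\big|\le t^{-49}e^{2(\operatorname{Im}z)^2/3}.$$

*Proof.* Lemma 5.1(2) says that $\mathbf E_te^G=1+O(t^{-60})$. With (5.6), this gives $\mathbf E_te^{y\xi_t}\le2e^{2y^2/3}$ for real $|y|\le M$. The tail bound and the second moment bound follow. So does the estimate
$$\mathbf E_t\big[1_{|\xi_t|>M}\,e^{2|\xi_t|}\big]\le4e^{2M-M^2/3}=t^{-50+o(1)}.$$
Hence $\Xi=\mathbf E_t[1_{U_t}e^G]$ satisfies
$$|\Xi-1|\le t^{-50+o(1)}e^{2(\operatorname{Im}z)^2/3}\quad\text{for }|\operatorname{Re}z|\le2,\ |\operatorname{Im}z|\le M+2 .$$
By Cauchy's estimate, $\partial_z\Xi$ obeys the same bound on the smaller rectangle of part 2. Its value at $0$ is $\mathbf E_t[1_{U_t}\xi_t]$, which completes part 1.

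On $U_t$, the $j$th coefficient of $h\,\partial_zG$ is $o(\delta^j)$. Truncating the logarithm in step 3 therefore causes an error $O((\delta M)^{J+1})$ on $|z|\le2M$. On this disc $|e^G|\le t^{O(1)}$, with an exponent independent of $J$. Since $(1+h\,\partial_zG)e^G=(1+h\,\partial_z)e^G$, a large choice of $J$ gives
$$\mathbf E_t[1_{U_t}e^{F_{t+1}}]=e^{-\omega_1z}(\Xi+h\,\partial_z\Xi)+O(t^{-60}).$$
Part 2 follows because $|h|\le1$ on the disc. ∎

The next lemma shows that the barriers repel the process. The absence of logarithmic factors in its bound is what makes the case $m=3$ exact. Let $V_{j,t}$ be the value of $d_j^{-k}$ at time $t$ if $F_t$ is defined, and $0$ otherwise.

**Lemma 5.3.** *For each $k\ge6$, if $A$ is large enough, then $\mathbf EV_{j,t}=O(1)$ for all $j$ and $t$. Moreover, a step on which $U_t$ holds multiplies each $d_j$ by at least $1-o(1)$.*

*Proof.* Let $t$ be live, and assume $U_t$. The linear coefficient of $h\,\partial_zG$ is $\xi_t\omega_2$. By (5.4) and (5.6), its $j$th coefficient for $2\le j\le J$ is $\xi_t\omega_{j+1}-\tau'\omega_j+O(\delta^2\eta_j)$. Each coefficient of order $n<j$ is $O(\delta^n\bar\eta_j)$. So the nonlinear terms of the logarithm contribute $O(\delta^j\bar\eta_j^2)=o(\eta_j)$ at order $j$.

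By the definition of $Y_t$,
$$Y_{t+1}-Y_t=(-1)^{t+1}(F_{t+1}-G)+L_{t+1}\langle\Lambda_1-\Lambda_0\rangle .$$
The $j$th coefficient of the last term vanishes for $j<m$. For $j\ge m$ and large $A$, it is at most $\eta_j/10$ in absolute value. Hence
$$\Delta:=\frac{(Y_{t+1}-Y_t)^{(j)}}{B_j}=(-1)^{t+1}\frac{\omega_{j+1}}{B_j}\,\xi_t-\vartheta\,q_j\operatorname{sgn}Z_j,\qquad\tfrac12\le\vartheta\le2 .$$
By (5.4), $|\Delta|\le M\sqrt{q_jd_j}+2q_j=o(d_j)$. The barriers $B_j\sigma^j$ for the coefficients of $\theta^j$ are nondecreasing in $t$, so the next value of $|Z_j|$ is at most $|Z_j+\Delta|$. This proves the second assertion.

Let $V(Z)=(1-Z^2)^{-k}$. Taylor's theorem gives
$$V(Z_j+\Delta)\le V(Z_j)\big(1+2kZ_j\Delta/d_j+C_k\Delta^2/d_j^2\big),$$
where $C_k$ depends only on $k$. By Lemma 5.2(1) and (5.4), the term of $\Delta$ containing $\xi_t$ contributes $o(q_j)$ to $\mathbf E_t[1_{U_t}\Delta]$. Also $\mathbf E_t[1_{U_t}\Delta^2]$ is at most an absolute constant times $q_jd_j/A$.

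Thus, for large $A$, the expected change of $V$ is at most $-q_jV(Z_j)$ when $|Z_j|\ge1/2$. When $|Z_j|<1/2$, it is at most $O(q_j)$. Let $q_j^*\le q_j$ be the deterministic value that $q_j$ takes when $d_1=d_2=1$. In both cases,
$$\mathbf E_tV_{j,t+1}\le(1-q_j^*)V_{j,t}+O(q_jd_j).$$
At times that are not live, $V_{j,t+1}=0$.

For $j\ge2$ we have $q_jd_j\le q_j^*$, so $\mathbf EV_{j,t}=O(1)$ by induction on $t$. For $j=1$ we have $q_1d_1=q_1^*d_2^{-2}\le q_1^*V_{2,t}$. This has expectation $O(q_1^*)$, so the same induction applies. ∎

Choose $k\ge6$ so that $\delta^k=O(t^{-2})$. We define *good* histories and variables $\chi_t$ by simultaneous recursion. Put $\chi_{t_0}=\chi_{t_0+1}=0$. If the history at time $t$ is good, let
$$\bar\pi(b)=\Pr\nolimits_t(b_{t+2}\text{ is drawn and equals }b).$$
If $b_{t+2}$ is then drawn and lies in the set $\mathcal B$ of its step, let $\chi_{t+2}=\ln(\bar\pi(b_{t+2})/\alpha(b_{t+2}))$. In all other cases let $\chi_{t+2}=0$.

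A history is good if it is live and the following have held at all times so far:

- every $d_j\ge2\delta$;
- every block from $b_{t_0+2}$ on lies in its set $\mathcal B$;
- the sum of the $\chi$'s of each parity has absolute value at most $1$.

**Lemma 5.4.** *If $t_0$ is large, then with probability at least $1/2$ the history is good at all times.*

*Proof.* Suppose that the history is good at time $t$. By Lemma 5.3, the process is live at time $t+1$ exactly when $U_t$ holds. Lemma 5.2(2) supplies the hypothesis of Lemma 5.1(3) at time $t+1$, with $|\kappa|\le\eta_1$, because the change of normalization only contracts $z$. The length of $b_{t+2}$ is already determined at time $t$. Therefore
$$\bar\pi(b)=\alpha(b)\big(1+O(\eta_1(1+|x_b|)+t^{-10})\big)\quad\text{for }b\in\mathcal B.\tag{5.8}$$
Since $x_{b_{t+2}}=\xi_t+\xi_{t+1}+o(1)$, Lemma 5.2(1) with $y=M/2-1$ gives $\bar\pi(\mathcal B)=1-O(t^{-10})$. We also have $\alpha(\mathcal B)=1-O(t^{-10})$ and $\sum_b\alpha(b)x_b^2=O(1)$. The expansion $(1+x)\ln(1+x)=x+O(x^2)$ now gives
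$$|\mathbf E_t\chi_{t+2}|+\mathbf E_t\chi_{t+2}^2=O(\eta_1^2+t^{-10}).$$

By (5.5), Lemma 5.3 and the inequality $d_1^{-2}d_2^{-4}\le d_1^{-6}+d_2^{-6}$, the left side has expectation $O(L_t^{1-p}+t^{-10})$. This is summable by (5.1). For each parity, apply Markov's inequality to the conditional means and Doob's inequality to the martingale part. The probability that some partial sum of the $\chi$'s leaves $[-1,1]$ then tends to $0$ as $t_0\to\infty$.

The other ways of first ceasing to be good at time $t$ are a failure of $U_{t-1}$, a block outside $\mathcal B$, and some $d_j<2\delta$. These have probabilities $O(t^{-50})$, $O(t^{-10})$ and $O(\delta^k)$, all of which are summable. ∎

### 5.4 The reductions

**Lemma 5.5.** *There are $\Pi^0_1$ classes $E_i\subseteq\Sigma_i^\infty$ with $\alpha_i(E_i)>0$ and a bijection $f:E_0\to E_1$ such that $f$ and $f^{-1}$ are computed by oracle machines with redundancy $O(\tilde g)$, uniformly on $E_0$ and $E_1$. Both maps preserve null sets and randomness.*

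*Proof.* We select certain good histories and give them weights. For a good history $\mathbf a$, write $\pi_{\mathbf a}$ for the law of the next block, and $\bar\pi_{\mathbf a}$ for the measure $\bar\pi$ governing the block after it.

Select the empty history at time $t_0-1$, with weight $1$ and with $\bar\pi=\pi_{F_{t_0}}$ by convention. Select the initial history at time $t_0$, with weight $\alpha_0(a_{t_0})$.

Let $\mathbf a$ be selected at time $t$, and suppose that its selected extensions $\mathbf a'$ at time $t+1$ are known. For each $\mathbf a'$, and each type class $T$ whose blocks continue $\mathbf a'$ to a good history, put
$$n(\mathbf a',T)=\left\lfloor|T|\,\frac{\mathrm{wt}(\mathbf a')\,\pi_{\mathbf a'}(T)}{\mathrm{wt}(\mathbf a)\,\bar\pi_{\mathbf a}(T)}\right\rfloor .$$
Allot this many blocks of $T$ to $\mathbf a'$, using disjoint sets of blocks for different $\mathbf a'$. Select the resulting extensions of $\mathbf a'$, and divide the weight $\mathrm{wt}(\mathbf a')\pi_{\mathbf a'}(T)$ equally among them.

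There is room for the allotment. This is clear for $t=t_0-1$. For later $t$, the selected $\mathbf a'$ whose last block lies in a class $T'$ have total weight at most $\mathrm{wt}(\mathbf a)\pi_{\mathbf a}(T')$. Hence $\sum_{\mathbf a'}\mathrm{wt}(\mathbf a')\pi_{\mathbf a'}(T)\le\mathrm{wt}(\mathbf a)\bar\pi_{\mathbf a}(T)$, and so $\sum_{\mathbf a'}n(\mathbf a',T)\le|T|$.

We show by induction that $n(\mathbf a',T)\ge e^{sL_t/3}$, and that
$$C^{-1}\alpha_t(a_t)\le\mathrm{wt}(\mathbf a)\le C\alpha_t(a_t)\tag{5.9}$$
for a constant $C=e^{O(\ln^2t_0)}$. Given (5.9) at times $t$ and $t+1$, the bound (5.7) shows that $\mathrm{wt}(\mathbf a')/\mathrm{wt}(\mathbf a)\ge e^{-3sL/2-o(L)}$. Since $|T|=e^{2sL+o(L)}$, Lemma 5.1(1) gives the lower bound on $n$.

An extension $\mathbf a''$ of $\mathbf a'$ by a block $b\in T$ then has
$$\mathrm{wt}(\mathbf a'')=\mathrm{wt}(\mathbf a)\,\bar\pi_{\mathbf a}(b)\big(1+O(e^{-sL_t/3})\big).$$
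Here $\bar\pi_{\mathbf a}(b)=\alpha(b)e^{\chi_{t+2}}$, except at the first step, where Lemma 5.1(1) applies. The partial sums of the $\chi$'s are bounded and the rounding errors are summable, so (5.9) holds at time $t+2$.

A selected history at time $t$ is determined by its last string $a_t$. Indeed, the length of each block is determined by the string it extends. So the possible strings $a_t$ are prefix-free, and $a_{t+2}$ determines $a_t$. By induction it determines the history up to time $t$. The disjointness of the allotments then determines $a_{t+1}$.

Let $E_i$ consist of the sequences that, for every $t\ge t_0$ of parity $i$, extend the last string of a selected history at time $t$. These are $\Pi^0_1$ classes. Each is in bijection with the set of infinite selected histories, and this defines $f$. The total weight at time $t$ is $\alpha_0(a_{t_0})$ times the probability of a good history. By Lemma 5.4 and (5.9), $\alpha_i(E_i)>0$.

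To compute a prefix of $a_t$ that is longer than $a_{t-2}$, read $a_{t+1}$ from the other sequence and look up its history. The excess cost is $O(L_t)$, so the redundancy is $O(\tilde g)$.

Finally, let $w\in\Sigma_1^*$, and take an odd $t$ so large that every $a_t$ is longer than $w$. The preimage under $f$ of the cylinder of $w$ is covered by the cylinders of those selected $a_{t+1}$ whose $a_t$ extends $w$. By (5.9), these have total $\alpha_0$-measure at most $C^2\alpha_1(w)$. Null sets and Martin-Löf tests therefore pull back under $f$. The same argument applies to $f^{-1}$. ∎

We now let $m$ be the order of contact again.

**Theorem 5.6.** *Let $3\le m\le\infty$, and let $g$ be a bound with $\sum_ng(n)^{-p}<\infty$, where $p=6$ if $m=3$ and $0<p<p_m$ otherwise. Then every $\alpha_0$-random sequence is $g$-equivalent to an $\alpha_1$-random sequence.*

*Proof.* If $v=0$, use Proposition 3.1(1) and the fact that $g(n)=\Omega(n^{1/p})$. Otherwise, if $m=\infty$, replace $m$ by an integer $m\ge4$ with $p_m>p$. After increasing $p$ if necessary, Lemma 5.5 applies.

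By Theorem 2.1, an $\alpha_0$-random sequence $R$ has a tail $S\in E_0$. This tail is $\alpha_0$-random, so $f(S)$ is $\alpha_1$-random. Passing between $R$ and $S$ changes costs by a constant, so the redundancy remains $O(\tilde g)$. ∎

## 6 The redundancy criterion and the critical exponent

Theorems 4.2 and 5.6 together give the first main theorem.

**Theorem 6.1** (redundancy criterion). *If two pairs have order of contact $3$, then the following conditions are equivalent for every bound $g$.*

1. *Some $\alpha_0$-random sequence is $g$-equivalent to an $\alpha_1$-random sequence.*
2. *Every $\alpha_0$-random sequence is $g$-equivalent to an $\alpha_1$-random sequence.*
3. *$\sum_ng(n)^{-6}<\infty$.*

**Theorem 6.2** (critical exponent). *If two pairs have order of contact $m$, where $1\le m\le\infty$, then (1.6) holds for every $\alpha_0$-random sequence $R$.*

*Proof.* Consider the bounds $g(n)=\lceil(n+1)^\gamma\rceil$ for rational $\gamma>0$. If $\gamma>1/p_m$, apply Proposition 3.1(1) when $m\le2$ and Theorem 5.6 when $m\ge3$. If $\gamma<1/p_m$, apply Proposition 3.1(2) when $m=1$ and Theorem 4.2 when $m\ge2$. ∎

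We end with the geometric form. For distinct sequences $S$ and $T$, let $c(S,T)$ be the cost of their longest common prefix. Then $e^{-c(S,T)}$ is the metric whose Hausdorff dimension is Billingsley dimension with respect to $\beta$.

A *$g$-correspondence* is a bijection $f$ between compact sets $E_i\subseteq\Sigma_i^\infty$ of positive $\alpha_i$-measure that preserves null sets in both directions and satisfies
$$|c(f(S),f(T))-c(S,T)|=O\big(g(\min\{c(S,T),c(f(S),f(T))\})\big).$$
For constant $g$, this inequality says that $f$ is bi-Lipschitz.

**Corollary 6.3.** *Let $\alpha_i$ and $\beta_i$ be positive probability measures on $\Sigma_i$ with order of contact $3\le m<\infty$, and let $g:\mathbb N\to\mathbb Z^+$ be nondecreasing. None of these need be computable. If a $g$-correspondence exists, then $\sum_ng(n)^{-p_m}<\infty$. The converse holds when $m=3$. When $m\ge4$, a $g$-correspondence exists if $\sum_ng(n)^{-p}<\infty$ for some $p<p_m$.*

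*Proof.* All the arguments above relativize. For existence, note that $v>0$ because $m$ is finite, and apply Lemma 5.5 relative to an oracle for the measures and $g$. If $f(S)$ and $f(T)$ separate at cost $r$, then the redundancy bound forces $S$ and $T$ to separate by cost $r+O(\tilde g(r))$. The same holds for $f^{-1}$.

Conversely, let $f$ be a $g$-correspondence. Add to the oracle the relation $\varnothing\ne f(E_0\cap[w'])\subseteq[w]$ between cylinders, and its analogue for $f^{-1}$. Relative to this oracle, each $S\in E_0$ is $g$-equivalent to $f(S)$. For almost every $S\in E_0$, both $S$ and $f(S)$ are random relative to the oracle. Theorem 4.2 now gives the convergence of the series. ∎

## A Appendix: Proof of the sampling lemma

Let $\phi_\tau$ be the centered normal density of variance $\tau$. For large $t$, each factor written $e^{O(M^2)}$ below is at most a power of $t$ whose exponent does not depend on $J$. Call an error *negligible* if it is at most $e^{O(M^2)}\delta^J(\ln t)^{O(1)}$. By (5.1), all the negligible errors below are $O(t^{-60})$ once $J$ is large.

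For $|z|\le2M$ we have $\Gamma(\theta)c(b)=O(M^2)$ for all $b\in\Sigma^\ell$. Hoeffding's lemma therefore gives
$$\sum_{b\in\Sigma^\ell}\alpha(b)\,|e^{W_b}|^2\le e^{O(M^2)}.\tag{A.1}$$

**The expansion.** Define
$$H(y,z)=e^{-y^2-2yz}\sum_{b\in\Sigma^\ell}\alpha(b)e^{yx_b+W_b}.$$
The sum is the $\ell$th power of a sum over letters. The logarithm of the sum over letters is
$$\frac{v\bar c}{2\sigma^2}(y^2+2yz)+O\big((|y|+|z|)^3/\sigma^3\big).$$
Hence $H=1+O(L^{-1/8})$ for complex $|y|,|z|\le L^{1/8}$. Taking $z=0$ and $y=\pm M/2$ shows that $|x_b|>M$ has $\alpha$-probability at most $4e^{-M^2/4}$. Atypical blocks have total probability $e^{-\Omega(\ln^2t)}$. This proves the assertion about $\alpha(\mathcal B)$.

By (2.1), $H(0,z)=1$. Cauchy's estimates give, for $|y|,|z|\le\ln t$,
$$H(y,z)=1+\sum_{n\ge1,\ n+j\le J}H_{nj}\,y^nz^j+O(L^{-J/8}),\tag{A.2}$$
with computable real coefficients $H_{nj}=O(L^{-1/8})$. Define the differential operators
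$$\mathcal E=\sum_{n\ge1,\ n+j\le J}H_{nj}\,z^j\big(\tfrac12\partial_z\big)^n,\qquad\mathcal T=\sum_{n=0}^{J-1}(-\mathcal E)^n .$$
They do not depend on $F$, and $\mathcal E$ annihilates constants.

**A transform.** Consider functions $f(z)=q(z)e^{uz-\tau z^2/2}$, where $u$ and $\tau$ are as in the definition of admissibility and $q$ is a real polynomial of bounded degree with bounded coefficients. Put
$$k_f(x)=\frac1{2\pi\phi_2(x)}\int_{\mathbb R}e^{-\mathrm ixy-y^2}f(\mathrm iy)\,dy=\frac{q(-\partial_x)\phi_{2-\tau}(x-u)}{\phi_2(x)}.\tag{A.3}$$
This is a polynomial times a Gaussian function with center $2u/\tau$, variance $2(2-\tau)/\tau\in[1,4]$, and height $O(e^{u^2/(2\tau)})$. Thus $|k_f|\le e^{O(M^2)}$, and
$$k_f(x)=\int_{\mathbb R}\hat k(y)e^{\mathrm ixy}\,dy\quad\text{with}\quad|\hat k(y)|\le e^{O(M^2)-y^2/4}.$$
Integration by parts gives $f(z)=\int k_f(x)\phi_2(x)e^{zx-z^2}dx$. Therefore
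$$f(z)=\int\hat k(y)e^{-y^2+2\mathrm iyz}\,dy,\qquad\sum_b\alpha(b)k_f(x_b)e^{W_b}=\int\hat k(y)e^{-y^2+2\mathrm iyz}H(\mathrm iy,z)\,dy .$$

Let $|z|\le2M$, and insert (A.2) in the last integral on the range $|y|\le\ln t$. The range $|y|>\ln t$ contributes a negligible amount. For the original integrand this follows from (A.1) and the decay of $\hat k$, and for its polynomial approximation it follows from the decay of $\hat k$ alone. Multiplication by $\mathrm iy$ under the integral corresponds to $\frac12\partial_z$. By (A.1) and the Cauchy-Schwarz inequality, the atypical blocks are negligible as well. We obtain
$$\sum_{b\text{ typical}}\alpha(b)k_f(x_b)e^{W_b}=(1+\mathcal E)f(z)+\text{negligible}.\tag{A.4}$$
The same formula holds with $\langle W_b\rangle$ in place of $W_b$, since they differ by $O((\delta M)^{J+1})$.

**Parts 1 and 2.** For admissible $F$, put
$$f_F=\big\langle e^{F-uz+\tau z^2/2}\big\rangle\,e^{uz-\tau z^2/2}.$$
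This differs negligibly from $e^F$ on $|z|\le2M$. We have $\mathcal Tf_F=q(z)e^{uz-\tau z^2/2}$, where $q-1$ has bounded degree and coefficients $O(\delta)$. By (A.3), for typical $b$,
$$k_{\mathcal Tf_F}(x_b)=(1+o(1))\frac{\phi_{2-\tau}(x_b-u)}{\phi_2(x_b)}=e^{O(\ln^2t)}.$$
In particular, this number is positive. Let $\pi_F(b)$ be proportional to $\alpha(b)k_{\mathcal Tf_F}(x_b)$ on typical blocks.

Apply (A.4) to $\mathcal Tf_F$. We have $(1+\mathcal E)\mathcal T=1-(-\mathcal E)^J$, and $\mathcal E^Jf_F$ is negligible. So the right side of (A.4) is $e^F$ up to a negligible error. Setting $z=0$ shows that the normalizing constant of $\pi_F$ differs negligibly from $1$. Dividing by $e^F$, whose modulus is at least $e^{-O(M^2)}$, completes parts 1 and 2.

**Part 3.** Put $\psi=\mathbf E[1_Uf_F]-e^{\kappa z}$. The hypothesis and Cauchy's estimates on unit discs give
$$|\mathcal T\psi(\mathrm iy)|\le t^{-49+o(1)}e^{2y^2/3}\quad\text{for }|y|\le M .$$
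For all real $y$, the explicit form of these functions gives $|\mathcal T\psi(\mathrm iy)|=O((1+|y|)^{O(1)}e^{2y^2/3})$. The integral formula in (A.3) is linear in $f$, and it also applies with $\tau=0$. Since $e^{-M^2/3}=t^{-50}$ and $e^{M^2/4}=t^{37.5}$, it gives for $|x|\le M$
$$\mathbf E\big[1_Uk_{\mathcal Tf_F}(x)\big]=k_{\mathcal Te^{\kappa z}}(x)+O(t^{-10}).$$

Every term of $\mathcal E$ contains a derivative. Hence $\mathcal Te^{\kappa z}=(1+\kappa\tilde q(z))e^{\kappa z}$, where $\tilde q$ has bounded degree and coefficients $O(L^{-1/8})$. For $|x|\le M$ it follows that
$$k_{\mathcal Te^{\kappa z}}(x)=\frac{(1+\kappa\tilde q(-\partial_x))\phi_2(x-\kappa)}{\phi_2(x)}=1+O\big(|\kappa|(1+|x|)\big).$$
The normalizing constants are $1+O(t^{-60})$ and all the weights are positive, so part 3 follows. ∎
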